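# Electric Flow in Linear Transformers, One Assignment at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Carin and Sra showed that linear Transformers can compute electric flows, resistive embeddings, heat kernels and Laplacian eigenvectors. We give a shorter proof of this result. A single identity turns an attention layer into an assignment $X\leftarrow R+KQ^\top V$. Each Laplacian solver is then one line, and its error analysis is a scalar calculation. The proof uses no convergence theorem from convex optimization, no tail bounds for matrix series, and no Stirling estimates. For the resistive embedding it also lowers the depth from $O(\log(1/\epsilon))$ to $O(\log\log(1/\epsilon))$, with the same input and width. One inequality in the original is false as printed. We give a counterexample and prove the sharp replacement.

## 1 Introduction

Many positional encodings for graph Transformers are functions of the graph Laplacian. Cheng, Carin and Sra (2025), henceforth CCS, showed that a Transformer with linear attention can compute these encodings itself. Their main theorem is stated in parts, as their Lemmas 1–6 and Corollary 7, and is collected in their Table 1. The first part, on electric flow, gives their paper its title.

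CCS prove each part by writing down block weight matrices, checking the resulting dynamics, and analyzing the algorithm that emerges. We choose the weights once, by a formula that serves every part. We then use iterations whose errors can be read off from a scalar identity. The largest change concerns the resistive embedding. If attention is allowed to update the incidence matrix along with the demands, the binomial series disappears and convergence becomes quadratic.

### 1.1 Summary of Contributions

1. We prove **all parts of the CCS theorem from one layer identity** (Fact 1). The architecture, inputs and widths are theirs, and no construction uses more layers. Our Lemmas 1–6 are numbered to match theirs, and Lemma 6 includes their Corollary 7. Table 1 compares the arguments.

2. The shorter arguments give **stronger bounds**. The resistive embedding error is doubly exponentially small in the depth, and the heat kernel bound of Lemma 3 needs no condition on the depth.

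3. We **correct the electric flow bound**. The factor $1/\sqrt{\lambda_{\min}}$ in CCS Lemma 1 cannot be achieved on all graphs by any weights (Fact 2). We prove the exact worst-case error, which implies the printed bound on every instance where that bound holds for all demands. We also state the rank condition that is implicit in their use of QR.

| Lemma | Task | Argument in CCS | Argument here |
|---|---|---|---|
| 1 | $\mathcal L^\dagger\psi$ | Rate for smooth, strongly convex functions | The error is multiplied by $I-\delta\mathcal L$ |
| 2 | $\sqrt{\mathcal L^\dagger}\psi$ | Binomial series, two-sided Stirling bound, tail sum | The residual obeys $\rho\mapsto\rho^2(3+\rho)/4$ |
| 3 | $e^{-s\mathcal L}\psi$ | Two evolving blocks, Stirling bound, tail sum | One evolving block, Taylor remainder |
| 4 | $\mathcal L^\dagger$ | Two evolving blocks, product expansion, tail sum | One evolving block, $\rho\mapsto\rho^2$ |
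| 5 | $e^{-s\mathcal L}$ | Chain of matrix inequalities | $a^N-b^N\le N(a-b)$ |
| 6 | Eigenvectors | Separate orthogonalization lemma, three weight configurations | Two assignments |

*Table 1: The ingredients of the two proofs.*

### 1.2 Related Work

The closest work is CCS, and we know of no other proof of their theorem. The algorithms in Lemmas 1, 5 and 6 are theirs, and only the verification is shortened. Lemma 3 evaluates their Taylor polynomial by Horner's rule. Analyzing a polynomial of the Laplacian one eigenvalue at a time is standard in graph filtering (Hammond et al., 2011).

Von Oswald et al. (2023) implemented gradient descent with linear attention. They also introduced GD++, which transforms the data matrix between steps. Vladymyrov et al. (2024) proved second-order convergence of GD++ for least squares, and Lutz et al. (2025) related the same update to Newton–Schulz iteration in matrix completion. Our update of the incidence matrix in Lemma 2 is of this kind.

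The underlying iteration and its residual identity are classical (Björck and Bowie, 1971; Higham, 2008). So is its connection with inverse square roots (Higham, 1997), which Amsel et al. (2026) use in an optimizer. What we add is the observation that it computes the resistive embedding from the CCS input, with a shorter proof than the power series.

Lemma 4 uses the iteration of Schulz (1933). Giannou et al. (2024) implemented it with linear attention, using one layer per step for symmetric matrices. We adapt it to the singular Laplacian and the CCS input. These references are given for credit, and our proofs do not rely on any of them.

## 2 Preliminaries and Notation

### 2.1 Graphs

Graphs are connected, with $n$ vertices, $d$ edges and resistances $r_j>0$. Orient the edges arbitrarily. Column $j$ of the incidence matrix $B\in\mathbb R^{n\times d}$ has entry $-1/\sqrt{r_j}$ at the tail of edge $j$, entry $1/\sqrt{r_j}$ at its head, and zeros elsewhere.

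The Laplacian $\mathcal L=BB^\top$ is positive semidefinite, and its kernel is spanned by $\vec 1$. Write $\mathcal L^\dagger$ for its pseudoinverse and $\hat I=I-\frac1n\vec1\vec1^\top$ for the projection onto its range.

The numbers $0<\lambda_{\min}\le\lambda_{\max}$ may be any bounds on the nonzero eigenvalues of $\mathcal L$, including the extreme ones themselves. Expanding in an orthonormal eigenbasis gives

$$
\|g(\mathcal L)\psi\|_2\le \sup_{\lambda\in[\lambda_{\min},\lambda_{\max}]}|g(\lambda)|\;\|\psi\|_2
\qquad\text{for }\psi\perp\vec1, \tag{1}
$$

where $g(\mathcal L)$ is taken on $\vec1^\perp$.

### 2.2 Linear Transformer

The state is a matrix $Z_l\in\mathbb R^{h\times n}$. Layer $l=0,\dots,L-1$ has four $h\times h$ weight matrices and computes

$$
Z_{l+1}=Z_l+W^V_lZ_lZ_l^\top (W^Q_l)^\top W^K_lZ_l+W^R_lZ_l. \tag{2}
$$

Throughout, $L\ge1$. We work with the transpose $Y=Z^\top$. A *read* of the state is a matrix $YM$, where $M$ does not depend on the input. Column blocks of $Y$ are reads. So are linear combinations of reads, concatenations of reads, and reads multiplied on the right by fixed matrices.

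**Fact 1 (A layer is an assignment).** *Let $X$ consist of $m$ specified columns of $Y$. Let $R,V$ be reads with $m$ columns, and let $K,Q$ be reads of equal width. One layer of (2) can perform*

$$
X\leftarrow R+KQ^\top V
$$

*while leaving the other columns unchanged.*

*Proof.* Write $X=YE$, where $E$ consists of the corresponding columns of $I_h$. Write $R=YM_R$, and likewise for $K,Q,V$. Choose

$$
W^K=I,\qquad W^Q=M_KM_Q^\top,\qquad W^V=EM_V^\top,\qquad W^R=E(M_R-E)^\top. \tag{3}
$$

By the transpose of (2), the new state is

$$
Y+(YM_K)(YM_Q)^\top(YM_V)E^\top+Y(M_R-E)E^\top
=Y+(R+KQ^\top V-X)E^\top.\qquad\square
$$

## 3 Transformers as Solvers for Laplacian Problems

We first treat the three solvers that take the incidence matrix as input, and then the two that take the Laplacian. The proofs are in Appendix A.

### 3.1 Additional Setup

In Lemmas 1–3 the demands are the columns of $\Psi=[\psi_1,\dots,\psi_k]$, each orthogonal to $\vec1$. The width is $d+2k$, and

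$$
Y_l=[B_l,\ \Lambda_l,\ \Phi_l],\qquad Y_0=[B,\ \Psi,\ 0_{n\times k}].
$$

The output for demand $i$ is the $i$th column $\phi_{L,i}$ of $\Phi_L$, which is row $d+k+i$ of $Z_L$. Weights depend only on the dimensions, the depth and the stated scalar parameters.

### 3.2 Solving Electric Flow by Gradient Descent

The electric potential for a demand $\psi$ is $\mathcal L^\dagger\psi$. It minimizes the dual objective $F_\psi(\phi)=\frac12\phi^\top\mathcal L\phi-\phi^\top\psi$. The flow induced by a potential $\phi$ has energy $\|B^\top\phi\|_2^2$.

**Lemma 1 (Electric flow).** *For every $\delta>0$ there are weights with which each layer performs $\phi_{l+1,i}=\phi_{l,i}-\delta\nabla F_{\psi_i}(\phi_{l,i})$ for all $i$. If $\delta\lambda_{\max}\le1$, the error $\xi_i=\phi_{L,i}-\mathcal L^\dagger\psi_i$ satisfies*

$$
\|\xi_i\|_2\le\frac{(1-\delta\lambda_{\min})^L}{\lambda_{\min}}\|\psi_i\|_2,
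\qquad
\|B^\top\xi_i\|_2\le\frac{(1-\delta\lambda_{\min})^L}{\sqrt{\lambda_{\min}}}\|\psi_i\|_2 .
$$

*Both are equalities when $\mathcal L\psi_i=\lambda_{\min}\psi_i$.*

**Discussion.** CCS state the bound

$$
\|\xi_i\|_2\le \frac{e^{-\delta L\lambda_{\min}/2}}{\sqrt{\lambda_{\min}}}\|\psi_i\|_2. \tag{4}
$$

Our first inequality implies (4) whenever $e^{-\delta L\lambda_{\min}}\le\lambda_{\min}$. This covers every depth if $\lambda_{\min}\ge1$, and all sufficiently large depths otherwise. Our second inequality shows that the right side of (4) always bounds the error in the energy norm. In the Euclidean norm, some restriction is unavoidable.

**Fact 2.** *For any $\delta>0$, any depth and any fixed weights with $d=k=1$, inequality (4) fails on some two-vertex graph with $\delta\lambda_{\max}\le1$.*

The slip is in the last step of the CCS estimate. It bounds $\|\mathcal L^\dagger\psi\|_2^2$ by $\|\psi\|_2^2/\lambda_{\min}$, where the denominator should be $\lambda_{\min}^2$.

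### 3.3 Computing the Resistive Embedding and the Heat Kernel

**Motivation: Resistive Embedding.** The squared distances between the rows of $\sqrt{\mathcal L^\dagger}$ are the effective resistances. Left multiplication by this matrix turns every nonzero singular value of $B$ into $1$. We can therefore compute its action by equalizing the singular values of $B$ and applying the same transformations to $\Psi$.

**Lemma 2 (Principal square root).** *For every $\delta>0$ there are weights, identical in all layers, such that whenever $\delta\lambda_{\max}\le1$,*

$$
\big\|\phi_{L,i}-\sqrt{\mathcal L^\dagger}\psi_i\big\|_2\le\frac{\exp(-2^L\delta\lambda_{\min})}{\sqrt{\lambda_{\min}}}\|\psi_i\|_2 .
$$

**Discussion.** Take $\delta=1/\lambda_{\max}$ and $t=L\lambda_{\min}/\lambda_{\max}$. Since $2^L\ge2L$ and $e^t\ge\sqrt t$, the coefficient is at most

$$
\frac{e^{-2t}}{\sqrt{\lambda_{\min}}}\le\frac{e^{-t}}{\sqrt{t\lambda_{\min}}}
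=\frac{e^{-L\lambda_{\min}/\lambda_{\max}}}{\lambda_{\min}\sqrt{L/\lambda_{\max}}}.
$$

This is the bound of CCS Lemma 2, so their statement follows at every depth.

**Lemma 3 (Heat kernel).** *For every $s>0$ and every $L$ there are weights such that, on every graph,*

$$
\|\phi_{L,i}-e^{-s\mathcal L}\psi_i\|_2\le\frac{(s\lambda_{\max})^L}{L!}\|\psi_i\|_2\le2^{-L+3s\lambda_{\max}}\|\psi_i\|_2 .
$$

**Discussion.** CCS Lemma 3 has the larger coefficient $2^{-L+8s\lambda_{\max}+1}$ and assumes $L\ge8s\lambda_{\max}$.

### 3.4 Implementing Fast Iterations on the Laplacian

The next two lemmas use the inputs of CCS Lemmas 4 and 5. All blocks are $n\times n$, and errors are measured in operator norm.

**Lemma 4 (Fast electric flow).** *Let $\delta>0$ and $Y_0=[\hat I-\delta\mathcal L,\ I,\ \delta I]$. There are weights such that whenever $\delta\lambda_{\max}\le1$, the last $n$ rows of $Z_L$ satisfy*

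$$
\big\|[Z_L]_{2n+1\ldots3n}-\mathcal L^\dagger\big\|_2\le\frac{\exp(-2^L\delta\lambda_{\min})}{\lambda_{\min}}.
$$

**Discussion.** This is exactly the CCS statement. The product expansion in their proof sends $\vec1$ to $\delta\vec1$, whereas $\mathcal L^\dagger\vec1=0$. Our assignment removes this component in the first layer, so the bound holds on all of $\mathbb R^n$.

**Lemma 5 (Fast heat kernel).** *Let $s>0$ and $Y_0=I-3^{-L}s\mathcal L$. There are weights such that whenever $s\lambda_{\max}\le3^L$,*

$$
\|Z_L-e^{-s\mathcal L}\|_2\le\tfrac12\,3^{-L}s^2\lambda_{\max}^2 .
$$

**Discussion.** CCS Lemma 5 is the same statement with $3$ in place of $\frac12$.

## 4 Transformers Compute Eigenvectors by Subspace Iteration

Here the state is $Y_l=[B_l,\Phi_l]$, with $B_0=B$ and $\Phi_0\in\mathbb R^{n\times k}$. As in CCS, each layer (2) is followed by rescaling every column of $\Phi$ to unit length.

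Subspace iteration for a matrix $A$ is the recursion

$$
U_0=\Phi_0,\qquad U_{t+1}=\mathrm{QR}(AU_t),
$$

where $\mathrm{QR}$ returns the orthonormal factor given by Gram–Schmidt. We assume that $AU_t$ has full column rank at each step being simulated. Otherwise Gram–Schmidt divides by zero, both here and in CCS.

**Lemma 6 (Top and bottom eigenvectors).** *Let $A=\mathcal L$, or let $A=\mu I-\mathcal L$ for a fixed $\mu$. There are weights with which $k$ layers perform exactly one step of subspace iteration for $A$. Hence $\Phi_{kt}=U_t$.*

**Discussion.** Since the iterates are equal, the Transformer has exactly the accuracy of subspace iteration. The choice $A=\mathcal L$ targets the top $k$ eigenvectors. If $\mu\ge\lambda_{\max}$, then $\mu I-\mathcal L$ is positive semidefinite and has the eigenvectors of $\mathcal L$ in reverse order, so it targets the bottom $k$.

CCS Lemma 6 and Corollary 7 allow $k+1$ layers per step. A layer with zero weights fixes a normalized state, so appending one recovers their count. The proof is in Appendix B.

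## 5 Parameter-Efficient Implementation

CCS also consider a restricted model in which every weight matrix has the form $\mathrm{diag}(\alpha I_d,W)$, so that the parameter count is independent of $d$. Our constructions for Lemmas 1, 2, 3 and 6 lie in this model.

Indeed, in each assignment $K=Q$ is either the incidence block or a set of the remaining columns. The reads $R$ and $V$ use only scalar multiples of the incidence block when updating that block, and only the remaining columns when updating those. Formula (3) therefore gives weights of the required form.

The faster rate in Lemma 2 has one cost. The block $B_l$ can become dense, whereas the CCS construction keeps it equal to the sparse matrix $B$.

## A Proofs for Section 3

Each assignment below is one layer, by Fact 1.

### A.1 Electric Flow

**Proof of Lemma 1.** Repeat

$$
\Phi\leftarrow(\Phi+\delta\Psi)-\delta BB^\top\Phi .
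$$

This is the gradient step, because $\nabla F_\psi(\phi)=\mathcal L\phi-\psi$. Since $\psi_i=\mathcal L\mathcal L^\dagger\psi_i$, each step multiplies the error by $I-\delta\mathcal L$. Thus

$$
\xi_i=-(I-\delta\mathcal L)^L\mathcal L^\dagger\psi_i .
$$

Also $\|B^\top\xi_i\|_2=\|\mathcal L^{1/2}\xi_i\|_2$. Apply (1) to $(1-\delta\lambda)^L/\lambda$ and to $(1-\delta\lambda)^L/\sqrt\lambda$. Both are nonnegative and decreasing on $(0,1/\delta]$, which gives the bounds and the equality case. $\square$

**Proof of Fact 2.** Join two vertices by an edge of resistance $2/\lambda$, and take $\psi=(-1,1)^\top/\sqrt2$. Then $B=\sqrt\lambda\,\psi$, the only nonzero eigenvalue is $\lambda$, and $\mathcal L^\dagger\psi=\psi/\lambda$.

The output of (2) is a polynomial in the input, so its norm is at most some constant $C$ for all $\lambda\le1$. The error is therefore at least $1/\lambda-C$. For small $\lambda$ this exceeds $1/\sqrt\lambda$, and hence exceeds the right side of (4). $\square$

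### A.2 Resistive Embedding

**Proof of Lemma 2.** With the read $T=[B_l,\ \Lambda_l,\ \sqrt\delta\,\Lambda_l]$, repeat

$$
Y\leftarrow\tfrac32T-\tfrac\delta2B_lB_l^\top T .
$$

The first two blocks are multiplied by the same matrix $\frac12(3I-\delta B_lB_l^\top)$. By induction, $[B_l,\Lambda_l]=p_l(\mathcal L)[B,\Psi]$ for the polynomials in $\lambda$ defined by

$$
p_0=1,\qquad p_{l+1}=(1+\rho_l/2)\,p_l,\qquad \rho_l:=1-\delta\lambda p_l^2 .
$$

The output is $\Phi_L=\sqrt\delta\,p_L(\mathcal L)\Psi$. The residual satisfies

$$
\rho_{l+1}=1-(1-\rho_l)(1+\rho_l/2)^2=\rho_l^2\,\frac{3+\rho_l}{4}.
$$

Fix $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Then $\rho_0=1-\delta\lambda\in[0,1]$, so inductively $0\le\rho_{l+1}\le\rho_l^2\le1$ and $p_l>0$. Hence

$$
\left|\frac1{\sqrt\lambda}-\sqrt\delta\,p_L\right|
=\frac{1-\sqrt{1-\rho_L}}{\sqrt\lambda}
\le\frac{\rho_L}{\sqrt\lambda}
\le\frac{(1-\delta\lambda)^{2^L}}{\sqrt\lambda}
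\le\frac{e^{-2^L\delta\lambda_{\min}}}{\sqrt{\lambda_{\min}}}.
$$

Apply (1). $\square$

### A.3 Heat Kernel

**Proof of Lemma 3.** For $j=L,L-1,\dots,1$, perform

$$
\Phi\leftarrow\Psi-\tfrac sj\,BB^\top\Phi .
$$

Starting from $\Phi_0=0$, this is Horner's rule for $\Phi_L=\sum_{j=0}^{L-1}\frac{(-s\mathcal L)^j}{j!}\Psi$. For $y\ge0$, the Lagrange form of the Taylor remainder gives

$$
\Big|e^{-y}-\sum_{j=0}^{L-1}\frac{(-y)^j}{j!}\Big|
\le\frac{y^L}{L!}=2^{-L}\frac{(2y)^L}{L!}\le2^{-L}e^{2y}\le2^{-L+3y}.
$$

Put $y=s\lambda$ and apply (1). $\square$

### A.4 Fast Iterations

**Proof of Lemma 4.** Keep the first two blocks $\Gamma=\hat I-\delta\mathcal L$ and $\Lambda=I$ fixed, and call the third block $X$. The symmetric matrix $\mathcal L=(\Lambda\hat I-\Gamma)/\delta$ is a read, so we may repeat

$$
X\leftarrow2X\hat I-X\mathcal LX .
$$

Since $X_0=\delta I$, every $X_l$ is diagonal in a fixed orthonormal eigenbasis of $\mathcal L$. In particular it is symmetric. Its entry at $\vec1$ is zero for $l\ge1$, as is that of $\mathcal L^\dagger$.

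At an eigenvalue $\lambda>0$, its entry obeys $x_{l+1}=2x_l-\lambda x_l^2$. Equivalently, $1-\lambda x_{l+1}=(1-\lambda x_l)^2$. Therefore

$$
\left|\frac1\lambda-x_L\right|=\frac{(1-\delta\lambda)^{2^L}}{\lambda}\le\frac{e^{-2^L\delta\lambda_{\min}}}{\lambda_{\min}}.\qquad\square
$$

**Proof of Lemma 5.** Repeat $Y\leftarrow YY^\top Y$. Each layer cubes the symmetric state, so $Z_L=(I-s\mathcal L/N)^N$ with $N=3^L$.

For any eigenvalue $\lambda$ of $\mathcal L$, put $t=s\lambda/N\in[0,1]$. Using $a^N-b^N\le N(a-b)$ for $0\le b\le a\le1$, we get

$$
0\le e^{-Nt}-(1-t)^N\le N(e^{-t}-1+t)\le\frac{Nt^2}{2}\le\frac{s^2\lambda_{\max}^2}{2N}.
$$

This bounds every eigenvalue of the symmetric matrix $e^{-s\mathcal L}-Z_L$. $\square$

## B Proof for Section 4

**Proof of Lemma 6.** Write $A=\alpha I+\beta BB^\top$, where $(\alpha,\beta)$ is $(0,1)$ or $(\mu,-1)$. Suppose $\Phi=U_t$. Let $\phi_i$ be the $i$th column of $\Phi$, and let $\Phi_{<i}$ be its first $i-1$ columns. By Fact 1, $k$ layers can perform

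$$
\Phi\leftarrow\alpha\Phi+\beta BB^\top\Phi,
\qquad\text{then}\qquad
\phi_i\leftarrow\phi_i-\Phi_{<i}\Phi_{<i}^\top\phi_i\quad(i=2,\dots,k),
$$

with normalization after each layer.

The first layer produces the normalized columns of $AU_t$, so column $1$ is the first Gram–Schmidt vector. Suppose the first $i-1$ columns are the first $i-1$ Gram–Schmidt vectors. Layer $i$ subtracts from column $i$ its orthogonal projection onto their span. The remainder is nonzero by the rank assumption, and normalization makes it the $i$th Gram–Schmidt vector. The other columns already have unit length and do not change. After $k$ layers, $\Phi=\mathrm{QR}(AU_t)=U_{t+1}$. $\square$
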